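\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Expect}{\mathsf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CADD}{\mathsf{CADD}}
\newcommand{\WADD}{\mathsf{WADD}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\sloppy

\title{A Short Proof of the Asymptotic Minimax Optimality of the Periodic-CUSUM Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the theorem of Banerjee, Gurram, and Whipps that the Periodic-CUSUM algorithm is first-order asymptotically optimal under the criteria of Lorden and Pollak. The hypotheses are theirs: the observations are independent, the pre- and post-change densities are known and have a common period $T$, and the Kullback-Leibler divergence $I$, averaged over a period, is positive and finite. The lower bound follows from Wald's identities, one use of Jensen's inequality, and a geometric series. The argument shows that a rule with Pollak delay $d$ has mean time to false alarm at most $(d+T)e^{I(d+T)+1}$. No law of large numbers or general optimality theorem is used. The proof also covers finitely many candidate post-change laws, and a change in one of finitely many independent streams.
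\end{abstract}

\section{Introduction}
In quickest change detection, a decision maker watches a data stream whose distribution changes at an unknown time. An alarm should come soon after the change and rarely before it \cite{page,lorden,pollak}; see \cite{tnb} for an account of the subject. For traffic counts, neural recordings, and electrocardiograms, the normal behavior of the data is itself periodic. Banerjee, Gurram, and Whipps model such data by independent and periodically identically distributed (i.p.i.d.) processes \cite{bgw-bayes,bgw}.

The main result of \cite{bgw} consists of Theorems 1 and 2 there. Suppose that the laws before and after the change are known, have period $T$, and have average Kullback-Leibler divergence $I\in(0,\infty)$. Then every rule with mean time to false alarm at least $\beta$ has worst-case delay at least $(1+o(1))I^{-1}\log\beta$ as $\beta\to\infty$, and the Periodic-CUSUM algorithm attains this bound. In this paper, we prove that result from first principles.

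The earlier arguments closest to this problem fall into three groups.
\begin{enumerate}
\item \emph{Arguments for i.i.d.\ data.} Lorden \cite{lorden} obtains the lower bound for his criterion by a reduction to sequential testing. The sharper results in \cite{pollak,moustakides} rest on optimal stopping. These works treat $T=1$.
\item \emph{The window argument.} Lai \cite{lai} first locates a time window in which a false alarm is conditionally unlikely. He then splits the event of stopping in that window according to the size of the likelihood ratio. One part is bounded by a change of measure and the other by a maximal law of large numbers, with the window length and the cutoff tuned so that both vanish. The proof in \cite{bgw} verifies Lai's conditions and invokes his Theorems 1 and 4. Recent derivations of the lower bound for i.i.d.\ data also use windows \cite{ram,bhattacharyya}.
\item \emph{Non-asymptotic bounds.} Inequalities between delay and the probability of a false alarm appear in \cite{yakir,brodsky,gopalan}. The one in \cite{gopalan} applies the data-processing inequality to a window event and loses a constant factor. For i.i.d.\ data, Tajer \cite{tajer} characterizes the largest mean time to false alarm compatible with a given Pollak delay by an infinite-dimensional linear program.
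\end{enumerate}

Our proof of the lower bound selects no window, splits no event, and uses no limit theorem. As in \cite{tajer}, we fix the delay and bound the mean time to false alarm. Let $\Delta$ be the Pollak delay of a rule $\tau$ plus $T$. Wald's identities and Jensen's inequality show that, under the no-change law and for every $\nu$,
\[
\Prob_\infty(\tau\ge\nu)\,e^{-I\Delta-1}\le
\Expect_\infty\big[e^{-(\tau-\nu+1)/\Delta};\,\nu\le\tau<\infty\big].
\]
Summing over $\nu$ produces $\Expect_\infty[\tau]$ on the left and a geometric series on the right. Hence $\Expect_\infty[\tau]\le\Delta e^{I\Delta+1}$, and the lower bound follows on taking logarithms.

Most of the ingredients are classical. Wald combined his identities with Jensen's inequality to bound the sample size of a sequential test \cite{wald}. Weighting change points by $\Prob_\infty(\tau\ge\nu)$ is familiar from the theory of the Shiryaev-Roberts rule \cite{polunchenko}. For the upper bound, we use the truncation from the textbook proof of the elementary renewal theorem \cite{gut}. For false alarms, we use the Shiryaev-Roberts bound in the summed form that underlies e-detectors \cite{shin}. What we contribute, and have not seen elsewhere, is the discounted sum over all change points that replaces the window argument, together with the resulting inequality.

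\section{Model and Problem Formulation}\label{sec:model}
The setting is that of \cite{bgw}. Densities are taken with respect to a fixed $\sigma$-finite measure on the observation space.

\subsection{Statistical Model}
\begin{definition}
Independent random variables $X_1,X_2,\dots$ form an i.p.i.d.\ process with law $(f_1,\dots,f_T)$ if $X_n$ has density $f_n$, where the list is extended by $f_{n+T}=f_n$.
\end{definition}

\subsection{Change Point Model}
Fix two such laws, $(f_1,\dots,f_T)$ and $(g_1,\dots,g_T)$. Under $\Prob_\nu$, $\nu\ge1$, the observations are independent, and $X_n$ has density $f_n$ for $n<\nu$ and $g_n$ for $n\ge\nu$. Under $\Prob_\infty$, they are independent with densities $f_n$ throughout. We write $\Expect_\nu$ and $\Expect_\infty$ for the expectations, $\Expect[Y;B]$ for $\Expect[Y\mathbf{1}_B]$, and $x\wedge y$ for $\min\{x,y\}$. Let $\F_n=\sigma(X_1,\dots,X_n)$, with $\F_0$ trivial.

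\subsection{Problem Formulation}
A detection rule is a stopping time $\tau$ of $\{\F_n\}$ with values in $\{1,2,\dots,\infty\}$. Its delays in the sense of Pollak \cite{pollak} and Lorden \cite{lorden} are
\begin{align*}
\CADD(\tau)&=\sup_{\nu\ge1}\,\Expect_\nu[\tau-\nu\mid\tau\ge\nu],\\
\WADD(\tau)&=\sup_{\nu\ge1}\,\esssup\Expect_\nu[(\tau-\nu)^+\mid\F_{\nu-1}].
\end{align*}
The first supremum is over those $\nu$ with $\Prob_\nu(\tau\ge\nu)>0$. In \cite{bgw} the positive part is omitted. This gives the same value, because $\{\tau\ge\nu\}\in\F_{\nu-1}$ and the term $\nu=1$ is nonnegative. Averaging the conditional expectation over $\{\tau\ge\nu\}$ shows that
\begin{equation}\label{eq:order}
\CADD(\tau)\le\WADD(\tau).
\end{equation}
The two minimax problems ask for the least value of each delay subject to $\Expect_\infty[\tau]\ge\beta$, where $\beta>1$.

Section~\ref{sec:single} states the main result. Sections~\ref{sec:unknown} and~\ref{sec:dist} extend it to several post-change laws and several streams. Complete proofs are in the appendix.

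\section{Change Detection with a Known Post-Change Law}\label{sec:single}
Put
\[
Z_i=\log\frac{g_i(X_i)}{f_i(X_i)},\qquad S_{\nu,n}=\sum_{i=\nu}^nZ_i,
\]
with empty sums equal to zero. The Periodic-CUSUM algorithm of \cite{bgw} with threshold $A>0$ is
\begin{equation}\label{eq:cusum}
W_n=\max_{1\le\nu\le n}S_{\nu,n},\qquad
\tau_c=\inf\{n\ge1:W_n>A\}.
\end{equation}
The information number of the model is
\begin{equation}\label{eq:I}
I=\frac1T\sum_{i=1}^TD(g_i\,\|\,f_i)=\frac1T\sum_{i=1}^T\Expect_1[Z_i].
\end{equation}
If $I<\infty$, each $Z_i$ is $\Prob_1$-integrable. By dominated convergence, the truncated numbers
\[
I_b=\frac1T\sum_{i=1}^T\Expect_1[Z_i\wedge b],\qquad 1\le b\le\infty,
\]
then tend to $I_\infty=I$ as $b\to\infty$.

Periodicity enters the proof only through the following form of Wald's identity.

\begin{lemma}\label{lem:wald}
Let $I<\infty$ and $1\le b\le\infty$. Let $\tau$ be a stopping time with $\Prob_\nu(\tau\ge\nu)>0$ and $d=\Expect_\nu[\tau-\nu\mid\tau\ge\nu]<\infty$. Then the sum below is integrable, and
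\[
I_b(d-T)\le\Expect_\nu\Big[\sum_{i=\nu}^{\tau}(Z_i\wedge b)\,\Big|\,\tau\ge\nu\Big]\le I_b(d+T).
\]
\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

The right-hand inequality, with $b=\infty$, leads to the lower bound for all rules.

\begin{theorem}\label{thm:LB}
Let $0<I<\infty$. If $\tau$ is a stopping time with $\Delta=\CADD(\tau)+T<\infty$, then
\begin{equation}\label{eq:main}
\Expect_\infty[\tau]\le\Delta\,e^{I\Delta+1}.
\end{equation}
Consequently, every stopping time with $\Expect_\infty[\tau]\ge\beta>1$ satisfies
\begin{equation}\label{eq:LB}
\begin{split}
\WADD(\tau)&\ge\CADD(\tau)\\
&\ge\frac{\log\beta-\log^+(I^{-1}\log\beta)-1}{I}-T,
\end{split}
\end{equation}
where $\log^+x=\max\{\log x,0\}$. The last expression does not depend on $\tau$ and equals $(1+o(1))I^{-1}\log\beta$ as $\beta\to\infty$.
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

The left-hand inequality in Lemma~\ref{lem:wald}, with $b$ finite, shows that $\tau_c$ meets this bound to first order.

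\begin{theorem}\label{thm:UB}
Let $0<I<\infty$, $\beta>1$, and $A=\log\beta$. Then $\Expect_\infty[\tau_c]\ge\beta$, and for every $b\in[1,\infty)$ with $I_b>0$,
\begin{equation}\label{eq:UB}
\CADD(\tau_c)\le\WADD(\tau_c)\le\frac{A+b}{I_b}+T.
\end{equation}
In particular, both delays are at most $(1+o(1))I^{-1}\log\beta$ as $\beta\to\infty$.
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

These two statements contain Theorems 1 and 2 of \cite{bgw}, under the same hypotheses.

\section{Change Detection with Finitely Many Post-Change Laws}\label{sec:unknown}
Suppose now that the post-change law is one of $M$ known candidates $(g^{(\ell)}_1,\dots,g^{(\ell)}_T)$, $1\le\ell\le M$. Let $W^{(\ell)}_n$ and $I^{(\ell)}$ be the quantities in \eqref{eq:cusum} and \eqref{eq:I} for candidate $\ell$. The rule proposed in \cite{bgw} is
\[
\tau_{cm}=\inf\Big\{n\ge1:\max_{1\le\ell\le M}W^{(\ell)}_n\ge\log(\beta M)\Big\}.
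\]

\begin{theorem}\label{thm:unknown}
Let $0<I^{(\ell)}<\infty$ for all $\ell$, and let $\beta>1$. Then $\Expect_\infty[\tau_{cm}]\ge\beta$. If candidate $\ell$ is the true law, then as $\beta\to\infty$,
\[
\CADD(\tau_{cm})\le\WADD(\tau_{cm})\le\frac{\log\beta}{I^{(\ell)}}(1+o(1)).
\]
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

By Theorem~\ref{thm:LB}, this rule is first-order optimal for all $M$ candidates at once.

\section{Change Detection in Parallel Streams}\label{sec:dist}
Consider $M$ independent i.p.i.d.\ streams with common period $T$. At time $\nu$ one stream, whose index $\ell$ is unknown, passes from the known law $(f^{(\ell)}_1,\dots,f^{(\ell)}_T)$ to the known law $(g^{(\ell)}_1,\dots,g^{(\ell)}_T)$. Here we put $I^{(\ell)}=T^{-1}\sum_{i=1}^TD(g^{(\ell)}_i\,\|\,f^{(\ell)}_i)$. The rule $\tau_{dm}$ of \cite{bgw} computes the statistic \eqref{eq:cusum} on each stream and stops when one of them reaches $\log(\beta M)$.

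\begin{theorem}\label{thm:dist}
Let $0<I^{(\ell)}<\infty$ for all $\ell$, and let $\beta>1$. Then $\Expect_\infty[\tau_{dm}]\ge\beta$. If stream $\ell$ is the one that changes, both delays of $\tau_{dm}$ equal $(1+o(1))\log\beta/I^{(\ell)}$ as $\beta\to\infty$. This is first-order optimal among rules that observe all the streams and satisfy $\Expect_\infty[\tau]\ge\beta$.
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

The corresponding false alarm bounds in Theorems 3 and 4 of \cite{bgw} assume that a stopped Shiryaev-Roberts statistic is integrable. That assumption is not needed here.

\section{Conclusions}
For known i.p.i.d.\ laws with $0<I<\infty$, we derived the first-order minimax optimality of the Periodic-CUSUM algorithm from Wald's identities and Jensen's inequality. Summing a discounted inequality over all change points removes the need to find an unfavorable one, and gives a bound that holds at every false alarm level. The bound \eqref{eq:LB} has a remainder of order $\log\log\beta$, so it does not establish second-order optimality. Nor does it address the conjecture in \cite{bgw} that periodic thresholds are exactly optimal.

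\appendix

We begin with two standard identities. For a stopping time $\tau$, let $p_\nu=\Prob_\infty(\tau\ge\nu)$. The event $\{\tau\ge\nu\}$ lies in $\F_{\nu-1}$, where $\Prob_\nu$ and $\Prob_\infty$ agree. Thus
\begin{equation}\label{eq:tail}
\Prob_\nu(\tau\ge\nu)=p_\nu,\qquad\sum_{\nu\ge1}p_\nu=\Expect_\infty[\tau].
\end{equation}
Since $I<\infty$, each $g_i$ vanishes almost everywhere on $\{f_i=0\}$. So for $n\ge\nu$, the density of $\Prob_\nu$ with respect to $\Prob_\infty$ on $\F_n$ is $e^{S_{\nu,n}}$, where $e^{-\infty}=0$. Summing over the events $\{\tau=n\}$ gives Wald's likelihood ratio identity: for $\F_\tau$-measurable $H\ge0$,
\begin{equation}\label{eq:LR}
\Expect_\infty[He^{S_{\nu,\tau}};\,\nu\le\tau<\infty]=\Expect_\nu[H;\,\nu\le\tau<\infty].
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:wald}]
Let $\mu_i=\Expect_1[Z_i\wedge b]$. For $i\ge\nu$, the variable $Z_i\wedge b$ has $\Prob_\nu$-mean $\mu_i$ and is independent of $\{\tau\ge i\}\in\F_{i-1}$. Taking expectations term by term in $\sum_{i\ge\nu}(Z_i\wedge b)\mathbf{1}_{\{\tau\ge i\}}$ gives
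\[
\Expect_\nu\Big[\sum_{i=\nu}^{\tau}(Z_i\wedge b)\,\Big|\,\tau\ge\nu\Big]
=\Expect_\nu\Big[\sum_{i=\nu}^{\tau}\mu_i\,\Big|\,\tau\ge\nu\Big].
\]
Fubini's theorem applies because the same computation with absolute values gives at most $(d+1)\max_{i\le T}\Expect_1|Z_i|<\infty$.

Each $\mu_i$ is nonnegative, since $z\wedge b\ge1-e^{-z}$ for $b\ge1$ and $\Expect_1[e^{-Z_i}]=\int_{\{g_i>0\}}f_i\le1$. Any $T$ consecutive $\mu_i$ add up to $TI_b$. With $q=\lfloor(\tau-\nu)/T\rfloor$, the sum $\sum_{i=\nu}^\tau\mu_i$ has between $qT$ and $(q+1)T$ terms. It therefore lies between $I_b(\tau-\nu-T)$ and $I_b(\tau-\nu+T)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LB}]
Fix $\nu$ with $p_\nu>0$. Since $\Delta<\infty$, the time $\tau$ is finite $\Prob_\nu$-almost surely. By Lemma~\ref{lem:wald} with $b=\infty$ and the definition of $\Delta$,
\[
\Expect_\nu\Big[S_{\nu,\tau}+\frac{\tau-\nu+1}{\Delta}\,\Big|\,\tau\ge\nu\Big]\le I\Delta+1.
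\]
Use \eqref{eq:LR} with $H=e^{-S_{\nu,\tau}-(\tau-\nu+1)/\Delta}$, setting $H=0$ on the $\Prob_\nu$-null event $\{S_{\nu,\tau}=-\infty\}$, and then apply Jensen's inequality:
\begin{equation}\label{eq:key}
\begin{split}
\Expect_\infty&\big[e^{-(\tau-\nu+1)/\Delta};\,\nu\le\tau<\infty\big]\\
&\ge p_\nu\,\Expect_\nu\big[e^{-S_{\nu,\tau}-(\tau-\nu+1)/\Delta}\,\big|\,\tau\ge\nu\big]\\
&\ge p_\nu\,e^{-I\Delta-1}.
\end{split}
\end{equation}
The resulting bound is trivial when $p_\nu=0$. Sum it over all $\nu\ge1$ and use \eqref{eq:tail}:
\[
\begin{split}
e^{-I\Delta-1}\,\Expect_\infty[\tau]
&\le\Expect_\infty\Big[\sum_{j=1}^{\tau}e^{-j/\Delta};\,\tau<\infty\Big]\\
&\le\frac1{e^{1/\Delta}-1}\le\Delta.
\end{split}
\]
All terms are nonnegative, so no finiteness of $\tau$ under $\Prob_\infty$ was needed. This proves \eqref{eq:main}.

The first inequality in \eqref{eq:LB} is \eqref{eq:order}. The second is immediate if $\Delta\ge I^{-1}\log\beta$, which includes the case $\Delta=\infty$. Otherwise, \eqref{eq:main} gives
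\[
I\Delta\ge\log\beta-\log\Delta-1\ge\log\beta-\log^+(I^{-1}\log\beta)-1,
\]
as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:UB}]
\emph{False alarms.} We have $e^{W_n}\le\sum_{\nu\le n}e^{S_{\nu,n}}$. By \eqref{eq:LR} with $H=1$ and \eqref{eq:tail}, every stopping time $\tau$ satisfies
\begin{equation}\label{eq:FA}
\Expect_\infty[e^{W_\tau};\,\tau<\infty]\le\sum_{\nu\ge1}\Prob_\nu(\nu\le\tau<\infty)\le\Expect_\infty[\tau].
\end{equation}
If $\tau_c$ is finite $\Prob_\infty$-almost surely, the left side for $\tau=\tau_c$ is at least $e^A=\beta$. If it is not, then $\Expect_\infty[\tau_c]=\infty$.

\emph{Delay.} Fix $\nu$ and let $\sigma=\inf\{n\ge\nu:S_{\nu,n}>A\}$. Then $\tau_c\le\sigma$ and $\sigma$ is independent of $\F_{\nu-1}$, so
\[
\Expect_\nu[(\tau_c-\nu)^+\mid\F_{\nu-1}]\le\Expect_\nu[\sigma-\nu].
\]
For $n\ge\nu$ we have $\sum_{i=\nu}^{\sigma\wedge n}(Z_i\wedge b)\le A+b$, because the last term is at most $b$ and the others add up to at most $A$. Lemma~\ref{lem:wald}, applied to the bounded stopping time $\sigma\wedge n\ge\nu$, yields
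\[
I_b\big(\Expect_\nu[(\sigma\wedge n)-\nu]-T\big)\le A+b.
\]
Letting $n\to\infty$ gives $\Expect_\nu[\sigma-\nu]\le(A+b)/I_b+T$ for every $\nu$. With \eqref{eq:order}, this proves \eqref{eq:UB}. For the last assertion, take $b=\sqrt A$ with $A$ large, and recall that $I_b\to I>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
For the false alarm bound, we may assume that $\tau_{cm}$ is finite $\Prob_\infty$-almost surely. Applying \eqref{eq:FA} to each candidate gives
\[
\beta M\le\sum_{\ell=1}^M\Expect_\infty\big[\exp W^{(\ell)}_{\tau_{cm}}\big]\le M\,\Expect_\infty[\tau_{cm}].
\]
Next, $\tau_{cm}$ stops no later than the rule \eqref{eq:cusum} for candidate $\ell$ with $A=\log(\beta M)$. Since $\WADD$ is monotone in the stopping time, the delay bound follows from Theorem~\ref{thm:UB} and \eqref{eq:order}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
Regard the $M$ observations at time $n$ as one vector $x=(x_1,\dots,x_M)$. Its pre-change density is $\prod_jf^{(j)}_n(x_j)$, and a change in stream $\ell$ replaces the $\ell$th factor by $g^{(\ell)}_n(x_\ell)$. The likelihood ratio of the vector is then that of stream $\ell$. This is the model of Section~\ref{sec:unknown}, with information numbers $I^{(\ell)}$ and with $\tau_{cm}=\tau_{dm}$. Theorems~\ref{thm:unknown} and~\ref{thm:LB}, applied to the vector process, give the claims.
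\end{proof}

\end{document}
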